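\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathbf K}
\newcommand{\I}{\mathbf I}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\bt}{\mathbf t}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\pls}{\hat{\boldsymbol\beta}_{\mathrm{PLS}}^{(L)}}
\newcommand{\ols}{\hat{\boldsymbol\beta}_{\mathrm{OLS}}}

\title{Distance between PLS and OLS regression in terms of\\
Bessel's inequality for the hat matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
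\begin{abstract}
Partial least squares (PLS) regression predicts a scalar response from $L$
linear combinations of the regressors. Del Val, Berrendero and Su\'arez showed
that the relative squared distance between the PLS estimator and the ordinary
least squares (OLS) estimator is at most a constant $C_L$, built from the
moments of the eigenvalues of the regressor covariance matrix. We prove this
theorem by a single application of Bessel's inequality. The hat matrix of OLS
is projected onto two orthogonal spaces of matrices. One projection gives the
moment expression in $C_L$, and the other gives the relative squared distance.
The proof starts from the NIPALS algorithm and assumes no result about PLS. It
needs no eigenvector expansion and no reformulation of PLS as a polynomial
fitting problem. Symmetrizing one matrix improves the constant to
$C_L/(2-C_L)$ whenever $0<C_L<1$.

\medskip\noindent\textbf{Keywords:} linear regression, partial least squares,
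hat matrix, Bessel's inequality
\end{abstract}

\section{Introduction}

Partial least squares (PLS) regression replaces a set of $D$ regressors by a few
components that are chosen with the help of the response. It is a standard tool
for collinear data, particularly in chemometrics \citep{wold2001}. The
components are usually computed with the NIPALS algorithm. For a scalar
response, the method is equivalent to conjugate gradients \citep{wold1984} and
to least squares over a Krylov subspace \citep{helland1988}. Other derivations
of these facts can be found in \citet{elden2004} and \citet{takane2016}.

As the number $L$ of components grows, the PLS estimator approaches the ordinary
least squares (OLS) estimator. The main result of \citet[Theorem~4]{delval2023}
bounds the distance between the two in terms of the first $2L$ moments of the
eigenvalues of the regressor covariance matrix. Their proof, the only one known
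to us, is modelled on the convergence analysis of conjugate gradients
\citep{nocedal1999}. A result of \citet{elden2004} and several identities for
the weight and loading matrices turn PLS into a restricted least squares
problem. This is rewritten as a problem over polynomials and expanded in
eigenvectors. The objective is then replaced by an upper bound, which is
minimized. \citet{blazere2014} also work with polynomials, taking the Krylov
characterization as given, and obtain exact formulas for the PLS residuals.

In this work the bound is obtained from orthogonality alone. Let $\X$ be the
data matrix, $\z$ the vector of OLS fitted values, and $\e$ the difference
between the OLS and PLS fitted values. The key observation is that the rank-one
matrix $\e\z^\top$ is orthogonal, in the trace inner product, to the first $L$
powers of $\X\X^\top$. Bessel's inequality for the hat matrix, relative to
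$\e\z^\top$ and the span of these powers, is precisely the bound to be proved.

Several ingredients come from earlier work. Proposition~\ref{prop:nipals} is
classical \citep{helland1988}, and its short proof is included so that nothing
about PLS is assumed. The relations in Proposition~\ref{prop:orth} are also
standard; compare \citet[Proposition~3.3 and Lemma~3.6]{blazere2014}. The moment
matrix is already written as a Gram matrix in the appendix of
\citet{delval2023}. Finally, combinations of rank-one matrices orthogonal to a
given matrix subspace occur in the duality theory of best approximation in the
spectral norm; see \citet[Theorem~6]{faber2025}, which builds on
\citet{singer1970}. Our contribution is the identification of the moment bound
with Bessel's inequality, together with the sharper constant that it yields.

Section~\ref{sec:components} describes the PLS components, and
Section~\ref{sec:regression} the two estimators. The bound is proved and
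sharpened in Section~\ref{sec:bound}. Section~\ref{sec:example} gives a case of
equality, and Section~\ref{sec:conclusions} concludes. The Appendix contains the
proof of Proposition~\ref{prop:nipals}.

\section{The components of partial least squares}\label{sec:components}

Let $\X\in\mathbb R^{N\times D}$ contain $N$ observations of the regressors, and
let $\y\in\mathbb R^N$ contain the responses. Starting from $\X_0=\X$, the
$l$-th iteration of NIPALS computes
\begin{equation}\label{eq:nipals}
  \mathbf w_l=\frac{\X_{l-1}^\top\y}{\|\X_{l-1}^\top\y\|},\qquad
  \bt_l=\X_{l-1}\mathbf w_l,\qquad
  \X_l=\Big(\I-\frac{\bt_l\bt_l^\top}{\|\bt_l\|^2}\Big)\X_{l-1}.
\end{equation}
The algorithm halts if $\X_{l-1}^\top\y=\mathbf 0$. Otherwise the component
$\bt_l$ is nonzero, because $\y^\top\bt_l=\|\X_{l-1}^\top\y\|$.

Write $\K=\X\X^\top$, and let $\bPi_l$ be the orthogonal projection onto
$\mathcal T_l=\spn\{\bt_1,\dots,\bt_l\}$. All that we need from the algorithm is
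the next statement, which is proved in the Appendix.

\begin{proposition}\label{prop:nipals}
After $l$ iterations of NIPALS,
\[
  \X_l=(\I-\bPi_l)\X
  \qquad\text{and}\qquad
  \mathcal T_l=\spn\{\K\y,\dots,\K^l\y\}.
\]
\end{proposition}

\section{Regression on the partial least squares components}
\label{sec:regression}

As in \citet{delval2023}, assume that $\bS=\X^\top\X$ is nonsingular, and measure
coefficient vectors in the norm given by
$\|\boldsymbol\beta\|_{\bS}^2=\boldsymbol\beta^\top\bS\boldsymbol\beta
=\|\X\boldsymbol\beta\|^2$. The hat matrix $\bPi=\X\bS^{-1}\X^\top$ is the
orthogonal projection onto the column space of $\X$. This space contains the
components, by Proposition~\ref{prop:nipals}. OLS regresses $\y$ on the columns
of $\X$, and PLS regresses it on the first $L$ components. Thus the estimators
are defined by
\[
  \X\ols=\bPi\y,\qquad \X\pls=\bPi_L\y .
\]
If NIPALS halts after $m<L$ iterations, the $m$ available components are used.
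In that case $\X^\top(\y-\bPi_m\y)=\X_m^\top\y=\mathbf 0$, so the normal
equations hold and $\pls=\ols$.

\begin{proposition}\label{prop:orth}
The vectors $\z=\X\ols$ and $\e=\X(\ols-\pls)$ satisfy
\[
  \e^\top\z=\|\e\|^2,\qquad \e^\top\K^j\z=0\quad(j=1,\dots,L).
\]
\end{proposition}

\begin{proof}
If NIPALS halts early, then $\e=\mathbf 0$. Otherwise $\bPi_L\bPi=\bPi_L$ gives
$\e=(\I-\bPi_L)\z$. Hence $\e^\top\z=\|\e\|^2$ and $\e\perp\mathcal T_L$. Since
$\K\bPi=\K$, we have $\K^j\z=\K^j\y$, which lies in $\mathcal T_L$ by
Proposition~\ref{prop:nipals}.
\end{proof}

\section{Distance between partial least squares and ordinary least squares}
\label{sec:bound}

We give the $N\times N$ matrices the inner product
$\langle\mathbf A,\mathbf B\rangle=\tr(\mathbf A^\top\mathbf B)$, for which
$\langle\mathbf u\mathbf v^\top,\mathbf B\rangle=\mathbf u^\top\mathbf B\mathbf v$.
Recall the formula for an explained sum of squares, valid in any inner product
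space. If $v_1,\dots,v_L$ have a nonsingular Gram matrix $\mathbf G$ and
$g_j=\langle u,v_j\rangle$, then the projection of $u$ onto their span has
coefficients $\mathbf G^{-1}\mathbf g$, and hence squared norm
$\mathbf g^\top\mathbf G^{-1}\mathbf g$.

\begin{theorem}[{\citealp[Theorem~4]{delval2023}}]\label{thm:bound}
Let $\mu'_j=\frac1D\tr\bS^j$ be the $j$-th raw moment of the eigenvalues of
$\bS$, and put $\mathbf H_L=(\mu'_{i+j})_{i,j=1}^L$ and
$\mathbf c_L=(\mu'_1,\dots,\mu'_L)^\top$. For every $L$ for which
$\mathbf H_L^{-1}$ exists,
\begin{equation}\label{eq:bound}
  \big\|\pls-\ols\big\|_{\bS}^2\le C_L\,\big\|\ols\big\|_{\bS}^2,
  \qquad
  C_L=D\big(1-\mathbf c_L^\top\mathbf H_L^{-1}\mathbf c_L\big).
\end{equation}
\end{theorem}

\begin{proof}
For $j\ge1$ we have $\tr\K^j=\tr\bS^j=D\mu'_j$, so that
$\langle\K^i,\K^j\rangle=D\mu'_{i+j}$ and $\langle\bPi,\K^j\rangle=D\mu'_j$.
The projection of $\bPi$ onto $\spn\{\K,\dots,\K^L\}$ therefore has squared norm
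$D\,\mathbf c_L^\top\mathbf H_L^{-1}\mathbf c_L$.

We may assume $\z\ne\mathbf 0$, since otherwise both sides of \eqref{eq:bound}
vanish. By Proposition~\ref{prop:orth} and $\bPi\z=\z$,
\[
  \langle\e\z^\top,\K^j\rangle=0\quad(j=1,\dots,L),\qquad
  \langle\e\z^\top,\bPi\rangle=\|\e\|^2,\qquad
  \langle\e\z^\top,\e\z^\top\rangle=\|\e\|^2\|\z\|^2 .
\]
So $\spn\{\e\z^\top\}$ is orthogonal to the first span, and the projection of
$\bPi$ onto it has squared norm $\|\e\|^2/\|\z\|^2$ (also when
$\e=\mathbf 0$). Bessel's inequality now reads
\begin{equation}\label{eq:bessel}
  D\,\mathbf c_L^\top\mathbf H_L^{-1}\mathbf c_L+\frac{\|\e\|^2}{\|\z\|^2}
  \;\le\;\langle\bPi,\bPi\rangle=D,
\end{equation}
which is \eqref{eq:bound}.
\end{proof}

The two invertibility assumptions are those implicit in the original statement,
and the same proof works without them. If $\mathbf H_L$ is singular, the
projection formula holds with the Moore--Penrose inverse. If $\X$ has rank $r$
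with $0<r<D$, let $\bPi$ be the projection onto its column space, replace $D$ by
$r$, and take the moments of the $r$ nonzero eigenvalues.

The matrices $\bPi$ and $\K^j$ are symmetric, whereas $\e\z^\top$ need not be.
Discarding its antisymmetric part gives a better bound on the normalized
difference $\mathrm{NED}_L=\|\e\|^2/\|\z\|^2$.

\begin{corollary}\label{cor:sharp}
If $\ols\ne\mathbf 0$ and $C_L<2$, then $\mathrm{NED}_L\le C_L/(2-C_L)$.
\end{corollary}

\begin{proof}
Use $\e\z^\top+\z\e^\top$ in place of $\e\z^\top$. This matrix is also orthogonal
to $\K,\dots,\K^L$. Its inner product with $\bPi$ is $2\|\e\|^2$, and its squared
norm is $2\|\e\|^2(\|\z\|^2+\|\e\|^2)$. Thus \eqref{eq:bessel} becomes
$2\,\mathrm{NED}_L/(1+\mathrm{NED}_L)\le C_L$, which rearranges to the claim.
\end{proof}

Since $\mathrm{NED}_L\le1$, Theorem~\ref{thm:bound} is informative only for
$C_L<1$. The corollary improves on it strictly for $0<C_L<1$, by a factor that
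tends to $2$ as $C_L\to0$.

\section{An example with two regressors}\label{sec:example}

Take $D=2$, $L=1$, $\bS=\mathrm{diag}(\lambda_1,\lambda_2)$ and
$\X^\top\y=(1,1)^\top$. This is the familiar extremal case of the Kantorovich
inequality. The component $\bt_1$ is proportional to $\X(1,1)^\top$, so
$\|\bPi_1\y\|^2=4/(\lambda_1+\lambda_2)$, while
$\|\z\|^2=1/\lambda_1+1/\lambda_2$. Therefore
\[
  \mathrm{NED}_1=1-\frac{\|\bPi_1\y\|^2}{\|\z\|^2}
  =\frac{(\lambda_1-\lambda_2)^2}{(\lambda_1+\lambda_2)^2},
  \qquad
  C_1=\frac{(\lambda_1-\lambda_2)^2}{\lambda_1^2+\lambda_2^2},
\]
and $\mathrm{NED}_1=C_1/(2-C_1)$. Varying $\lambda_1/\lambda_2$ shows that
Corollary~\ref{cor:sharp} is attained at every value of $C_1$ in $[0,1)$.

\section{Conclusions}\label{sec:conclusions}

The hat matrix has squared norm $D$. The first $L$ powers of $\X\X^\top$ account
for $D-C_L$ of it, and a rank-one matrix orthogonal to them accounts for a
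further $\mathrm{NED}_L$. This is the whole content of the bound
$\mathrm{NED}_L\le C_L$. Apart from one induction on the NIPALS iterations, the
proof consists of computing inner products. The loading and rotation matrices,
the restricted least squares problem, the error polynomials, the eigenvector
expansion and the auxiliary upper bound of the original argument are not
needed. The same reasoning covers singular designs and gives the constant
$C_L/(2-C_L)$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:nipals}]
Both identities are trivial for $l=0$, with $\mathcal T_0=\{\mathbf 0\}$. Assume
that they hold for $l-1$ and that $\dim\mathcal T_{l-1}=l-1$. The nonzero vector
$\bt_l=(\I-\bPi_{l-1})\X\mathbf w_l$ is orthogonal to $\mathcal T_{l-1}$. Hence
$\dim\mathcal T_l=l$ and
\[
  \X_l=\Big(\I-\frac{\bt_l\bt_l^\top}{\|\bt_l\|^2}\Big)(\I-\bPi_{l-1})\X
  =(\I-\bPi_l)\X .
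\]
By \eqref{eq:nipals}, $\bt_l$ is a multiple of
\[
  \X_{l-1}\X_{l-1}^\top\y=(\I-\bPi_{l-1})\K(\y-\bPi_{l-1}\y)
  \in\K\y+\K\mathcal T_{l-1}+\mathcal T_{l-1}
  \subseteq\spn\{\K\y,\dots,\K^l\y\}.
\]
So this span of $l$ vectors contains the $l$-dimensional space $\mathcal T_l$,
and the two coincide.
\end{proof}

\end{document}
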